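# On the Necessity of Recurrence in Neural Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal point process (TPP) models built on recurrent neural networks (RNNs) keep the event history in a hidden state. With the recurrent weights set to zero, such a model sees only the current time and the last event time, and it appears unable to produce a Hawkes process. We show that it can. At any fixed clock resolution, a one-layer network without recurrence generates essentially every TPP with arbitrarily small excess risk, by writing its state into the low-order digits of its own timestamps. The capacity of this memory is set by the ceiling $u$ on the output intensity. The best risk attainable at all resolutions is $e^{-\Theta(\sqrt u)}$ for exponential Hawkes processes. Its worst case is $u^{-2k+o(1)}$ over positive $C^k$ kernels and $u^{-2+o(1)}$ over Lipschitz links. For the classical self-correcting process it vanishes at a finite $u$.

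## 1 Introduction

Temporal point processes (Daley and Vere-Jones, 2003) describe events that arrive at random times, such as trades, earthquakes and neural spikes. The chance of a new event usually depends on many earlier ones. Neural TPPs (Du et al., 2016; Mei and Eisner, 2017) therefore read the history with an RNN and compute the intensity from its hidden state.

The theory has followed the same design. Soen et al. (2021) prove universality of a recurrent model. Chen, Fang and Yu (2024) obtain excess risk bounds for a tanh RNN whose inputs are the current time and the time since the last event, and whose output is clipped to an interval $[l_f,u_f]$. They remove the recurrence for Poisson processes, note that Hawkes intensities require it, and treat the clipping as a technical device. We ask whether the recurrence is also required to *generate* the data. It is not, and once it is removed, the ceiling $u_f$ measures the memory of the model.

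Three difficulties arise. (a) *No place for a state.* Only the last event time passes from one step to the next. (b) *Too many histories.* At accuracy $\delta$, Hawkes sequences of length $\log(1/\delta)$ matter, and listing them takes superpolynomially many states. (c) *No regularity.* A real timestamp has infinitely many digits and the network may oscillate arbitrarily fast, so a lower bound can use neither smoothness nor a count of states.

We resolve them as follows. (a) We interleave short time slots, one family for each state of a hidden Markov chain, and let each event fall in a slot of the new state. (b) We store randomly drawn future offspring instead of past events, and limit the total precision with which they are described. (c) We show that a bounded intensity makes every transition a Hilbert–Schmidt operator. The dependence that survives several consecutive events then has approximately low rank.

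Our contributions are the following.

(i) We determine how the error depends on the ceiling for the self-exciting and self-correcting models. Hiding one variable in the digits of another, and randomizing the hiding place, are ideas of Shah and Peters (2020), who prove that conditional independence is untestable. Boeken et al. (2026) give a topological account. Those impossibility results allow unbounded densities and give no rates. Here the state must be passed through arbitrarily many events under a fixed intensity bound.

(ii) We construct finite-state approximations of Hawkes processes with $C^k$ kernels that attain the optimal exponent. Weak density of Markovian arrival processes is due to Asmussen and Koole (1993). Approximations through sums of exponentials (Khabou and Talbi, 2025) have continuous states. Feng and Meng (2026) compare the memory needed for prediction and for generation when the source is already a finite hidden Markov model.

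(iii) We prove lower bounds valid for all widths, depths and weights. The rank of a past–future table is a classical obstruction for finite hidden chains (Gilbert, 1959). We obtain an approximate version for a continuum of states from the intensity bound alone. It also shows that rejecting all recurrence-free networks from exact exponential Hawkes data takes $e^{\Theta(\sqrt u)}$ sequences.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 present the tools for the lower and upper bounds. Section 6 identifies what recurrence is still needed for, and Section 7 concludes. Proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Framework Specification

An event sequence is $S=(t_1,\dots,t_N)$ with $0<t_1<\dots<t_N\le T$. Put $t_0=0$ and $t_{N+1}=T$, and let $N(t-)$ count the events before $t$. A predictable intensity $\lambda$ generates a law $P_\lambda$ with density
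$$p_\lambda(S)=\prod_{j=1}^N\lambda(t_j)\,\exp\Big(-\int_0^T\lambda(t)\,dt\Big)$$
with respect to Lebesgue measure on the sequences of each length. The truth is denoted by $\lambda^*,P^*,p^*$. The excess risk under the negative log-likelihood is
$$\mathrm{ER}(\lambda)=\mathrm{KL}(P^*\|P_\lambda)=\mathbb E^*\int_0^T\Big(\lambda^*\log\frac{\lambda^*}{\lambda}-\lambda^*+\lambda\Big)dt.\tag{1}$$

A clock with $M$ ticks records the number of events in each interval $((i-1)T/M,iT/M]$. Let $[P]_M$ be the law of this record. The excess risk on recorded data is
$$\mathrm{ER}_M(\lambda)=\mathrm{KL}\big([P^*]_M\,\|\,[P_\lambda]_M\big).$$
Thus the model runs in continuous time, and its output is recorded in the same way as the data. The dyadic records generate the Borel $\sigma$-field, so $\mathrm{ER}=\sup_M\mathrm{ER}_M$.

### 2.2 RNN Structure

For $t\in(t_j,t_{j+1}]$, the RNN-TPP of Chen, Fang and Yu (2024) computes
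$$h^{(l)}(t)=\tanh\big(W_x^{(l)}h^{(l-1)}(t)+W_h^{(l)}h^{(l)}(t_j)+b^{(l)}\big),\qquad 1\le l\le L,$$
from the input $h^{(0)}(t)=(t,t-t_j)^\top$ and zero initial states. Its intensity is an affine function of $h^{(L)}(t)$, clipped to $[l_f,u_f]$.

We call the network *recurrence-free* if every $W_h^{(l)}$ is zero. Let $\mathcal F_u$ consist of these networks with $u_f=u$ and arbitrary depth, width, weights and floor $l_f>0$. It is contained in the class $\mathcal G_u$ of intensities
$$\lambda(t)=g(t_j,t),\qquad t\in(t_j,t_{j+1}],\qquad g\text{ Borel},\quad 0\le g\le u.$$
These are the inhomogeneous Markov interval processes of Kass and Ventura (2001). Our main object is
$$\mathcal R(u)=\sup_{M\ge1}\ \inf_{\lambda\in\mathcal F_u}\mathrm{ER}_M(\lambda).$$
The network may depend on the clock, but its ceiling may not.

We also consider exact timestamps. Let $n^*(u)$ be the least number of independent sequences for which some test rejects with probability at most $1/3$ under every $\lambda\in\mathcal F_u$, and at least $2/3$ under $P^*$.

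### 2.3 Classical TPPs

Throughout, $\alpha,\beta,\gamma$ are fixed positive numbers.

**Self-correcting process** (Isham and Westcott, 1979), with exponential link:
$$\lambda^*(t)=\exp\big(\gamma t-\alpha N(t-)\big).\tag{2}$$

**Linear Hawkes process** (Hawkes and Oakes, 1974), called *vanilla* when $\mu(t)=\alpha e^{-\beta t}$:
$$\lambda^*(t)=\lambda_0(t)+\sum_{t_j<t}\mu(t-t_j).\tag{3}$$

**Nonlinear Hawkes process** (Brémaud and Massoulié, 1996):
$$\lambda^*(t)=\Psi\Big(\lambda_0(t)+\sum_{t_j<t}\alpha e^{-\beta(t-t_j)}\Big).\tag{4}$$

### 2.4 Notations

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. A matrix or compact operator $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and Schatten quasi-norms $\|X\|_p=(\sum_j\sigma_j^p)^{1/p}$. In particular, $\|\cdot\|_2$ is the Frobenius norm. The Frobenius distance from $X$ to the matrices of rank less than $K$ is
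$$d_K(X)=\Big(\sum_{j\ge K}\sigma_j^2\Big)^{1/2}.$$
Positive constants $c,C$ may change between lines and never depend on $u$ or $M$.

## 3 Main Results

Recurrence-free networks are universal generators.

**Theorem 1.** *If $\mathbb E^*\int_0^T\lambda^*\log_+\lambda^*\,dt<\infty$, then $\mathcal R(u)\to0$ as $u\to\infty$.*

For rates we use the following assumptions.

(A1) $\lambda_0$ is Borel and $0<B_1\le\lambda_0\le B_0$.

(A2) $\mu\in C^k[0,T]$, $\mu\ge c_0$ and $\max_{0\le j\le k}\|\mu^{(j)}\|_\infty\le C_0$. Here $k\ge1$ and $0<c_0<C_0$.

(A3) $\Psi$ is $L_\Psi$-Lipschitz and $\tilde B_1\le\Psi\le\tilde B_0$. Here $L_\Psi>0$ and $0<\tilde B_1<\tilde B_0$.

**Theorem 2.** *Fix $\epsilon>0$.*

*(i) (Self-correcting case) Under (2), $\mathcal R(u)=0$ for every $u\ge u_0:=e^{\gamma T}/(1-e^{-\alpha})$.*

*(ii) (Vanilla Hawkes case) Under (3) and (A1) with $\mu(t)=\alpha e^{-\beta t}$, for all large $u$,*
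$$e^{-C\sqrt u}\le\mathcal R(u)\le e^{-c\sqrt u}.$$

*(iii) (General case) Under (3), with the supremum over (A1) and (A2), for all large $u$,*
$$u^{-2k-\epsilon}\le\sup_{\lambda_0,\mu}\mathcal R(u)\le u^{-2k+\epsilon}.$$

*(iv) (Nonlinear Hawkes case) Under (4), with the supremum over (A1) and (A3), for all large $u$,*
$$u^{-2-\epsilon}\le\sup_{\lambda_0,\Psi}\mathcal R(u)\le Cu^{-2}\log^2u.$$

*The upper bounds need only one hidden layer. The lower bounds hold over all of $\mathcal G_u$.*

**Remark 1.** To reach risk $\delta$ in the vanilla case, the recurrent construction of Chen, Fang and Yu (2024, Theorem 5) uses $u_f=O(\log(1/\delta))$. By (ii), the necessary and sufficient order without recurrence is $\log^2(1/\delta)$. None of our results needs a smooth baseline or a subcritical kernel.

The upper bounds rest on one reduction. A *finite-state model* $q$ has a finite set of states, an initial state $z_0$ and bounded Borel rates $q_t(z,z')\ge0$. In state $z$, an event that leads to $z'$ occurs at rate $q_t(z,z')$, where $z'=z$ is allowed. Only the event times are observed. With $q_t(z)=\sum_{z'}q_t(z,z')$, their law $P_q$ has density
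$$p_q(S)=\sum_{z_1,\dots,z_N}\ \prod_{j=1}^Nq_{t_j}(z_{j-1},z_j)\,\exp\Big(-\sum_{j=0}^N\int_{t_j}^{t_{j+1}}q_t(z_j)\,dt\Big).\tag{5}$$
Define
$$\mathrm{cost}(q)=\sum_{z'}\ \sup_{t,z}\,q_t(z,z').$$

**Lemma 1.** *If $\mathbb E^*N<\infty$ and $\mathrm{cost}(q)<u$, then*
$$\mathcal R(u)\le\mathrm{KL}(P^*\|P_q),\qquad n^*(u)\ge\frac{2}{9\,\mathrm{KL}(P^*\|P_q)}.$$
*Both bounds remain true if $\mathcal F_u$ is restricted to one hidden layer.*

To see where the cost comes from, give state $z'$ a finely spread fraction $\pi(z')$ of the time axis. Entering that state at rate $q$ requires intensity $q/\pi(z')$ on its slots. The cost is the ceiling obtained with the best choice of $\pi$.

## 4 Lower Bounds

### 4.1 Main Rank Bound

Take $m\ge1$ consecutive windows of length $w$ that partition $(\tau,\tau+mw]\subset[0,T]$, and split each into $r$ equal bins. For a choice $b=(b_1,\dots,b_m)$ of one bin per window, let $E_b$ be the event that each window contains exactly one point and that this point lies in the chosen bin.

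For each $b$, take finitely many disjoint events $A_{b,i}$ determined by the process on $[0,\tau]$. Take also finitely many disjoint events $D_{b,j}$ determined by the process on $(\tau+mw,T]$. The *tables* of a law $Q$ are the matrices
$$Q_b(i,j)=Q(A_{b,i}\cap E_b\cap D_{b,j}).$$

**Theorem 3.** *If $Q=P_g$ with $g\in\mathcal G_u$, then for every $K\ge1$,*
$$\sum_b d_K(Q_b)\le(uw/K)^{m/2}.$$

The right side does not depend on the bins or on the size of the tables. Dependence beyond rank about $uw$ therefore decays geometrically with the number of intervening events.

### 4.2 Key Techniques

We first remove the clock from the problem.

**Lemma 2.** *For any finitely many disjoint Borel sets $V_i$ of sequences,*
$$\sup_M\inf_{g\in\mathcal G_u}\mathrm{ER}_M(g)\ge\inf_{g\in\mathcal G_u}\sum_i\Big(\sqrt{P^*(V_i)}-\sqrt{P_g(V_i)}\Big)^2.$$

It remains to find tables of $P^*$ that are far from low rank. In the vanilla case we use bursts of about $K$ events.

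**Lemma 3.** *In the vanilla case there are $\theta,C_1>0$ with the following property. For every $K\ge2$, there is a $K\times K$ table $P$ of $P^*$, with $m=K$, $w=\theta/K$ and $r=1$, such that $\sigma_K(P)\ge e^{-C_1K}$.*

For this table Theorem 3 gives $(u\theta/K^2)^{K/2}$, which explains the square root in Theorem 2(ii).

In the other cases we use oscillations with a flat spectrum. For $K$ a power of two, the Rudin–Shapiro signs $\varepsilon_j$ (Rudin, 1959) give an even, 1-periodic function
$$\rho_K(v)=K^{-1/2}\sum_{j=K+1}^{2K}\varepsilon_j\cos(2\pi jv),\qquad\|\rho_K\|_\infty\le\sqrt2.$$
Bernstein's inequality then yields
$$\|\rho_K^{(i)}\|_\infty\le\sqrt2\,(4\pi K)^i.\tag{6}$$

**Lemma 4.** *Suppose that $F:[0,1]^2\to[0,A]$ has the form*
$$F(x,y)=F_0(x)F_1(y)+K^{-k}\big\{a_0(x)a_1(y)\rho_K(y-x+v)+e(x,y)\big\},\tag{7}$$
*where $F_0,F_1$ are integrable, $a_0,a_1$ are $A$-Lipschitz with values in $[1/A,A]$, and $|e|\le AK^{-1/2}$. Let $\mathsf T(F)$ be the matrix of integrals of $F$ over the squares of the uniform $8K\times8K$ grid. Then $d_K(\mathsf T(F))\ge cK^{-k-1}$ for $K\ge K_0$, where $c$ and $K_0$ depend only on $A$.*

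## 5 Approximation Error

By Lemma 1, it suffices to construct accurate finite-state models of small cost.

### 5.1 Self-correcting Case

The state is the event count. Large counts are entered at small rates, so all of them together have finite cost.

**Theorem 4.** *Under (2), for every $K\ge1$ there is a model with $\mathrm{cost}(q)<u_0$ and $\mathrm{KL}(P^*\|P_q)\le Te^{\gamma T-\alpha K}$.*

### 5.2 Vanilla Hawkes Case

We use the cluster representation of Hawkes and Oakes (1974) in the following form. Suppose that
$$\mu(t-s)=\sum_e a_e(s)\phi_e(t),\qquad0\le s<t\le T,\tag{8}$$
with countably many *types* $e$, nonnegative $a_e$ and $\phi_e$, and $\bar\Phi_e(t):=1-\int_0^t\phi_e>0$ on $[0,T]$.

Immigrant events arrive at rate $\lambda_0$. Each event at time $s$ emits independent Poisson numbers of *tokens*, with mean $a_e(s)\bar\Phi_e(s)$ for type $e$. A waiting token of type $e$ fires at rate $\phi_e(t)/\bar\Phi_e(t)$. It then disappears and creates an event.

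The type-$e$ children of an event at $s$ form a Poisson process with intensity $a_e(s)\phi_e(t)$. Hence the event times have law $P^*$. The multiset of waiting tokens is a Markov chain that changes only at events.

For the exponential kernel one type is enough. Keeping at most $K$ tokens gives $K+1$ states and rates of order $K$.

**Theorem 5.** *In the vanilla case, for all large $K$ there is a model with $\mathrm{cost}(q)\le CK^2$ and $\mathrm{KL}(P^*\|P_q)\le Ce^{-cK}$.*

### 5.3 Linear Hawkes Case

For a general kernel, a token of level $\ell$ specifies its firing time to within $2^{-\ell}T$. Such tokens are emitted with probability $O(2^{-k\ell})$. We condition on the levels of all fine tokens adding up to at most $J$. This leaves about $2^J$ states and changes the density by a relative amount of about $2^{-kJ}$.

**Theorem 6.** *Under (3), (A1) and (A2), for every $\epsilon>0$ and all large $u$, there is a model with $\mathrm{cost}(q)<u$ and $\mathrm{KL}(P^*\|P_q)\le u^{-2k+\epsilon}$. The threshold for $u$ is uniform over the class.*

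### 5.4 Nonlinear Hawkes Case

Here we round the scalar statistic $\sum_{t_j<t}e^{\beta t_j}$.

**Theorem 7.** *Under (4), (A1) and (A3), for every $K\ge2$ there is a model with $\mathrm{cost}(q)\le CK\log K$ and $\mathrm{KL}(P^*\|P_q)\le CK^{-2}$, uniformly over the class.*

## 6 Usefulness of Recurrence

Recurrence remains necessary if exact timestamps are scored, or if the floor $l_f$ is held fixed.

**Theorem 8.** *Consider (3) under (A1) and (A2), which includes the vanilla case.*

*(i) We have $\inf_{u>0}\inf_{\lambda\in\mathcal F_u}\mathrm{ER}(\lambda)>0$. The same holds under (2).*

*(ii) Every recurrence-free network with floor $l_f\le1/2$ satisfies $\mathrm{ER}_3(\lambda)\ge l_f^{\,C}$, whatever its ceiling.*

By (i), the supremum and infimum in $\mathcal R(u)$ cannot be exchanged. By (ii), the floor must be polynomially small in the target risk. Such a floor suffices in our Hawkes constructions, by Step 1 of the proof of Lemma 1.

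Although (i) separates each single network from the truth, ruling out all of them is expensive.

**Theorem 9.** *In case (i) of Theorem 2, $n^*(u)=\infty$ for $u\ge u_0$. For all large $u$, case (ii) gives*
$$e^{c\sqrt u}\le n^*(u)\le e^{C\sqrt u},$$
*case (iii) gives $n^*(u)\ge cu^{2k-\epsilon}$, and case (iv) gives $n^*(u)\ge cu^2/\log^2u$.*

## 7 Discussion

An RNN-TPP needs its recurrence to evaluate a Hawkes intensity on a given history. It does not need it to generate Hawkes data at any prescribed resolution. Good samples are therefore not evidence that a model represents the true dependence on the history, unless its intensity range or its oscillation is controlled. Theorem 2 quantifies the control that the ceiling provides.

Several questions remain. First, we do not bound the width as a function of $M$, and we do not claim that training finds these networks. Second, the factors $u^{o(1)}$ in Theorem 2(iii)–(iv) are undetermined. Third, Theorem 9 gives an upper bound on $n^*(u)$ only for the exponential kernel.

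---

# Supplementary Material

## 8 Proofs in Sections 3 and 4

### 8.1 Proof of Lemma 1

We may assume that the divergence is finite.

**Step 1. Make the rates positive.** If $q$ has $K$ states, adding $\iota$ to every rate increases the cost by $K\iota$. By (5), the new density is at least $e^{-K\iota T}p_q$, so the divergence increases by at most $K\iota T$. Since $\iota$ can be arbitrarily small, we may assume that all rates are at least some $\iota>0$.

**Step 2. Write the state into the timestamp.** Let $\pi(z')=\sup_{t,z}q_t(z,z')/\mathrm{cost}(q)$, and partition $[0,1)$ into intervals $I_z$ of length $\pi(z)$. Split $(0,T]$ into $r$ equal cells, and draw independent uniform shifts $\xi_1,\dots,\xi_r\in[0,1)$. For $t$ in cell $i$, set $\zeta(t)=z$ if the fractional part of $rt/T+\xi_i$ lies in $I_z$. Set $\zeta(0)=z_0$, and define
$$g(x,t)=\frac{q_t(\zeta(x),\zeta(t))}{\pi(\zeta(t))}\in[\iota,u].$$

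The function $\mathbf 1\{\zeta(t)=z'\}/\pi(z')$ is bounded uniformly in $r$ and has average one on every cell. Approximating the rates in $L^1$ by continuous functions therefore gives
$$\int_x^yg(x,t)\,dt=\int_x^yq_t(\zeta(x))\,dt+o(1)\qquad(r\to\infty),$$
uniformly in $x$, $y$ and the shifts.

Fix sequences $S_1,\dots,S_n$ whose event times are all distinct. For large $r$ these times lie in distinct cells, so their labels are independent with law $\pi$. Averaging over the labels cancels the denominators in $g$, and (5) gives
$$\mathbb E_\xi\prod_{i=1}^np_g(S_i)\longrightarrow\prod_{i=1}^np_q(S_i).$$
By Scheffé's lemma, for every $n$,
$$\mathrm{TV}\big(\mathbb E_\xi P_g^{\otimes n},P_q^{\otimes n}\big)\longrightarrow0.\tag{9}$$

**Step 3. Bound the recorded risk.** The cases $n=1,2$ of (9) show that $P_g(V)\to P_q(V)$ in $L^2$ of the shifts, for every Borel set $V$. Let $V$ be the set of sequences with a given record, and suppose that this record has $j$ events. On $V$, both densities lie between $\iota^je^{-uT}$ and $u^j$. Hence
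$$\big|\log(P_q(V)/P_g(V))\big|\le uT+j\log(u/\iota).$$
Since $\mathbb E^*N<\infty$, dominated convergence gives
$$\mathbb E_\xi\mathrm{ER}_M(g)\to\mathrm{KL}([P^*]_M\|[P_q]_M)\le\mathrm{KL}(P^*\|P_q).$$

**Step 4. Pass to a network.** Fix $g$. The mean measure of $P_g$ has density at most $u$, so Lemma 5(b) gives
$$\mathrm{TV}(P_g,P_{\tilde g})\le\int_0^T|g-\tilde g|(0,t)\,dt+u\iint_{0<x<t\le T}|g-\tilde g|(x,t)\,dx\,dt.$$
The input $(t,t-x)$ is an invertible linear function of $(x,t)$. By Lemma 5(c), one-layer networks $\tilde g$ make the right side arbitrarily small, and clipping to $[\iota,u]$ only decreases it. The domination in Step 3 then gives $\mathrm{ER}_M(\tilde g)\to\mathrm{ER}_M(g)$. This proves the first claim.

A test of level $1/3$ over these networks has level $1/3$ under every such $P_g$. By (9), it has level $1/3$ under $P_q$. If its power at $P^*$ is at least $2/3$, Pinsker's inequality gives $1/3\le\sqrt{n\,\mathrm{KL}(P^*\|P_q)/2}$. ∎

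### 8.2 Proof of Theorem 1

Work on pairs $(t,S)$ with the finite measure $dt\otimes P^*$. Let $\mathcal A_r$ record the dyadic cell of level $r$ containing $t$, and the cells containing the first $\min\{r,N(t-)\}$ events. These finite $\sigma$-fields increase, and $\lambda^*$ is measurable with respect to their limit. Hence $\lambda_r=\mathbb E[\lambda^*\mid\mathcal A_r]$ converges to $\lambda^*$ almost everywhere.

The intensity $\lambda_r+1/r$ is that of a finite-state model whose state is the recorded list of event cells. By (1),
$$\mathrm{ER}(\lambda_r+1/r)\le\frac Tr+\int\lambda^*\log\lambda^*-\int\lambda_r\log\lambda_r.$$
Since $x\log x\ge-1/e$, Fatou's lemma shows that the upper limit of the right side is at most zero. The hypothesis implies $\mathbb E^*N<\infty$, so Lemma 1 applies. ∎

### 8.3 Proof of Theorem 3

Under $P_g$, the event times form a Markov chain with transition subdensity
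$$\kappa(x,y)=g(x,y)\exp\Big(-\int_x^yg(x,t)\,dt\Big),\qquad x<y\le T.$$
It satisfies $\kappa\le u$ and $\int\kappa(x,y)\,dy\le1$.

Let $f\le u$ be the subdensity of the first event after $\tau$, and let $f_{b,i}$ be its part on $A_{b,i}$. For $x\in b_m$, let $R_{b,j}(x)$ be the probability, starting from an event at $x$, that $(x,\tau+mw]$ is empty and $D_{b,j}$ occurs. The strong Markov property gives
$$Q_b(i,j)=\int_{b_1\times\dots\times b_m}f_{b,i}(x_1)\,\kappa(x_1,x_2)\cdots\kappa(x_{m-1},x_m)\,R_{b,j}(x_m)\,d\mathbf x.$$

This writes $Q_b$ as a product of $m+1$ operators through the spaces $L^2(b_l)$. We have $\sum_if_{b,i}\le f$ and $\sum_jR_{b,j}\le1$. The squared Hilbert–Schmidt norms of the factors are therefore at most
$$u\int_{b_1}f,\qquad u\int_{b_l}\int_{b_{l+1}}\kappa\quad(1\le l<m),\qquad\frac wr.$$
By the Cauchy–Schwarz inequality,
$$\sum_{b_1}\Big(u\int_{b_1}f\Big)^{1/2}\le\sqrt{ur},\qquad\sum_{b_{l+1}}\Big(u\int_{b_l}\int_{b_{l+1}}\kappa\Big)^{1/2}\le\sqrt{uw}.$$
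Put $p=2/(m+1)$. Applying Lemma 5(d) and summing over $b_m,\dots,b_1$ in that order gives
$$\sum_b\|Q_b\|_p\le\sqrt{ur}\,(uw)^{(m-1)/2}\sqrt{w/r}=(uw)^{m/2}.$$
Finally, every matrix $X$ satisfies $\sigma_K\le K^{-1/p}\|X\|_p$, and hence
$$d_K(X)^2\le\sigma_K^{2-p}\|X\|_p^p\le K^{-m}\|X\|_p^2.\qquad∎$$

### 8.4 Proof of Lemma 2

The finite measure $\nu=P^*+u^N\,dS$ satisfies $P^*\le\nu$ and $P_g\le\nu$ for all $g\in\mathcal G_u$. The sets $V_i$ can be approximated in $\nu$-measure by disjoint sets $V_i'$ determined by one dyadic record. For that record, $H^2\le\mathrm{KL}$ and data processing give
$$\mathrm{ER}_M(g)\ge\sum_i\Big(\sqrt{P^*(V_i')}-\sqrt{P_g(V_i')}\Big)^2.$$
The right side converges to the stated sum uniformly in $g$. ∎

### 8.5 Proof of Lemma 3

**Step 1. Choose the table.** Fix $\theta\in(0,T/2)$ with $e^{2\beta\theta}\le3/2$. Split $(0,2\theta]$ into $2K$ intervals of length $w=\theta/K$. The last $K$ are the windows, so $\tau=\theta$. Write $E$ for the single event $E_b$.

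For $0\le i<K$, let $A_i$ require one point in each of the first $i$ intervals and no other point in $[0,\theta]$. For $0\le l<K$, let $D_l$ require exactly $l$ points in $(2\theta,T]$.

On $A_i\cap E$, the $j$-th event has intensity at least $B_1+(j-1)\alpha e^{-\beta T}\ge cj$. The integrated intensity up to $2\theta$ is at most $CK$. Using $(K+i)!\ge(K/e)^{K+i}$, we get
$$P^*(A_i\cap E)\ge(cw)^{K+i}(K+i)!\,e^{-CK}\ge e^{-C'K}.\tag{10}$$

Put $U=\sum_{t_j\le2\theta}e^{\beta t_j}$. The oscillations of $e^{\beta t}$ over the intervals add up to at most $1/2$. Hence, on $A_i\cap E$, the variable $U$ lies in a fixed interval $[U_i,U_i+1/2]\subset[0,3K]$, and $U_{i+1}-U_i\ge1$.

**Step 2. Factor the table.** Given the history up to $2\theta$, the future is a Hawkes process with baseline $\lambda_0(t)+\alpha Ue^{-\beta t}$. By the cluster representation, its count has generating function
$$G_0(x)\exp\{Y(G(x)-1)\},\qquad Y=aU,\quad a=\alpha\int_{2\theta}^Te^{-\beta t}dt.$$
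Here $G_0$ accounts for the baseline $\lambda_0$. The function $G$ describes one cluster whose root has density proportional to $e^{-\beta t}$ on $(2\theta,T]$. Neither depends on $K$, and $G_0(0)>0$, $G(0)=0$, $G'(0)>0$. Thus $P=X\Gamma$ with $K\times K$ matrices
$$X_{ij}=\mathbb E^*\big[\mathbf 1_{A_i\cap E}\,e^{-Y}Y^j/j!\big],\qquad\Gamma_{jl}=[x^l]\,G_0(x)G(x)^j.$$

The matrix $\Gamma$ is triangular. If $\tilde G$ is the local analytic inverse of $G$, then
$$(\Gamma^{-1})_{lj}=[x^j]\,\frac{\tilde G(x)^l}{G_0(\tilde G(x))}.$$
On a fixed small disc, $|\tilde G|\le1$ and $|G_0\circ\tilde G|\ge c$. Cauchy's estimate bounds the entries of $\Gamma^{-1}$ by $e^{CK}$. Hence $\sigma_K(\Gamma)\ge e^{-C'K}$.

**Step 3. Invert $X$.** For $v\in\mathbb R^K$, let $f(y)=\sum_{j<K}v_jy^j/j!$. By the mean value theorem for integrals, there are $y_i\in[aU_i,aU_i+a/2]$ with
$$(Xv)_i=f(y_i)\,\mathbb E^*[\mathbf 1_{A_i\cap E}\,e^{-Y}].$$
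By (10), $|f(y_i)|\le e^{CK}\|Xv\|$. The nodes lie in $[0,3aK]$ and satisfy $|y_i-y_j|\ge a|i-j|/2$. For complex $y$ with $|y|=K$, Lagrange interpolation gives
$$|f(y)|\le\max_i|f(y_i)|\sum_{i=0}^{K-1}\frac{\{2(1+3a)K/a\}^{K-1}}{i!\,(K-1-i)!}\le e^{C'K}\|Xv\|.$$
Cauchy's estimate and $j!\le K^j$ now yield $|v_j|\le e^{C'K}\|Xv\|$. Therefore $\sigma_K(X)\ge e^{-C''K}$, and $\sigma_K(P)\ge\sigma_K(X)\sigma_K(\Gamma)$ completes the proof. ∎

### 8.6 Proof of Lemma 4

The matrix $Z=\mathsf T(\rho_K(y-x+v))$ is circulant. The $2K$ frequencies $K<|j|\le2K$ are distinct modulo $8K$, and frequency $j$ contributes the singular value
$$\frac1{16K^{3/2}}\Big(\frac{\sin(\pi j/(8K))}{\pi j/(8K)}\Big)^2\ge\frac1{20K^{3/2}}.$$
Freezing $a_0,a_1$ on the grid intervals gives
$$\mathsf T(F)=R+K^{-k}(\Lambda_0Z\Lambda_1+Z').$$
Here $R$ has rank at most one, and $\Lambda_0,\Lambda_1$ are diagonal with entries at least $1/A$. The entries of $Z'$ are $O(K^{-5/2})$, so $\|Z'\|_2\le CK^{-3/2}$. Consequently,
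$$d_K(\mathsf T(F))\ge K^{-k}\big(d_{K+1}(\Lambda_0Z\Lambda_1)-CK^{-3/2}\big)\ge K^{-k}\Big(\frac1{20A^2K}-CK^{-3/2}\Big).\qquad∎$$

### 8.7 Proof of Theorem 2

The upper bounds follow from Lemma 1 and Theorems 4–7. In (i), let $K\to\infty$. In (ii), take $K=\lfloor c\sqrt u\rfloor$. In (iv), take $K=\lfloor cu/\log u\rfloor$. We turn to the lower bounds.

**Step 1. The vanilla case.** Take the table of Lemma 3 with $K=\lceil e^{C_1+1}\sqrt{u\theta}\rceil$. By Theorem 3, the corresponding table $Q$ of any $g\in\mathcal G_u$ has $d_K(Q)\le e^{-(C_1+1)K}$. Thus
$$\|P-Q\|_2\ge\Delta:=\tfrac12e^{-C_1K}.\tag{11}$$
For $p,q\in[0,1]$ we have $|p-q|\le2|\sqrt p-\sqrt q|$. Lemma 2 gives $\mathcal R(u)\ge\Delta^2/4$.

**Step 2. Common setup for (iii) and (iv).** Put $k=1$ in case (iv). Fix $\eta>0$ and an integer $m>2(1+\eta)(k+1)/\eta$. Let $K$ be a power of two in $[u^{1+\eta},2u^{1+\eta}]$. Then
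$$(u/K)^{m/2}=o(K^{-k-1}).\tag{12}$$
Constants may now depend on $m$, but not on $K$.

Split $(0,T]$ into intervals $W_0,\dots,W_{m+1}$ of length $w=T/(m+2)$. The middle $m$ are the windows. Take $\lambda_0\equiv B_1$, and consider events at $x\in W_0$, at $\mathbf s\in W_1\times\dots\times W_m$ and at $y\in W_{m+1}$. In each case we show that, for fixed $\mathbf s$, their density has the form (7) in suitable coordinates, with $A$ independent of $\mathbf s$ and $K$.

**Step 3. The linear case.** Let $\bar\mu=(c_0+C_0)/2$ and
$$\mu(t)=\bar\mu+\epsilon_0K^{-k}\rho_K(t/w).$$
By (6), this satisfies (A2) for a small constant $\epsilon_0$. The density of the sequence consisting exactly of $(x,\mathbf s,y)$ is
$$a_0(x)\,a_1(y)\Big\{B_1+\bar\mu+\sum_{l=1}^m\mu(y-s_l)+\epsilon_0K^{-k}\rho_K\Big(\frac{y-x}w\Big)\Big\}.$$
The braces contain $\lambda^*(y)$. The factor $a_1(y)$ is $\exp(-\int_0^{T-y}\mu)$, and $a_0$ collects the remaining factors, none of which involves $y$. Both $a_0$ and $a_1$ are uniformly Lipschitz, bounded, and bounded away from zero. Rescaling $W_0\times W_{m+1}$ to the unit square gives (7) with $e=0$.

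**Step 4. The nonlinear case.** Let $\bar\Psi=(\tilde B_0+\tilde B_1)/2$, $\omega=\beta we^{-\beta T}/(m+1)$ and $\psi(v)=\epsilon_0K^{-1}\rho_K(v/\omega)$. Define
$$\Psi(B_1+\alpha e^v)=\bar\Psi+\psi(v),\qquad v\ge-\beta T,$$
and extend $\Psi$ continuously by a constant to the left. By (6), it satisfies (A3) for a small constant $\epsilon_0$.

Put $\xi(x)=\log(e^{\beta x}+\sum_le^{\beta s_l})$ and $\tau'=(m+1)w$. The density of the first $m+2$ events is
$$a_0(x)\,e^{-\bar\Psi(y-\tau')}\,\big\{\bar\Psi+\psi(\xi(x)-\beta y)\big\}\exp\Big(-\int_{\tau'}^y\psi(\xi(x)-\beta t)\,dt\Big).$$
Here $a_0(x)$ is the likelihood of $(x,\mathbf s)$ on $[0,\tau']$. By (A3), it is uniformly Lipschitz, bounded, and bounded away from zero. Integrating $\rho_K$ term by term shows that the last factor is $1+O(K^{-3/2})$.

Use the coordinates $x'=(\xi(x)-\xi(0))/\omega$ and $y'=\beta(y-\tau')/\omega$. We have $\omega/w\le\xi'\le\beta$ and $|\xi''|\le\beta^2$. Hence $(0,1]^2$ corresponds to a subset of $W_0\times W_{m+1}$. The Jacobian is a uniformly Lipschitz function of $x'$, bounded above and away from zero. Since $\rho_K$ is even, we obtain (7) with $k=1$.

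**Step 5. Compare the tables.** Write $F_{\mathbf s}$ for the function obtained in Step 3 or 4. Split each window into $r$ bins, and choose a point $\mathbf s_b$ in each box $b$. Use the coordinates belonging to $\mathbf s_b$.

Let $A_{b,i}$ require a single event in $W_0$, lying in the $i$-th of the $8K$ grid intervals. Let $D_{b,j}$ require that the first event in $W_{m+1}$ lie in the $j$-th grid interval. In the linear case, also require that no event follow it.

For fixed $K$, the densities above are uniformly continuous in $(x,\mathbf s,y)$. Hence the tables of $P^*$ satisfy
$$P_b=(w/r)^m\big(\mathsf T(F_{\mathbf s_b})+o(1)\big)\qquad(r\to\infty),$$
uniformly in $b$. Fix $r$ so large that, by Lemma 4,
$$d_K(P_b)\ge cr^{-m}K^{-k-1},\qquad P_b(i,j)\le Cr^{-m}K^{-2}.$$

Let $Q=P_g$ with $g\in\mathcal G_u$. By Theorem 3, at least half of the $r^m$ boxes have $d_K(Q_b)\le2r^{-m}(uw/K)^{m/2}$. For those boxes and large $u$, (12) gives $\|P_b-Q_b\|_2\ge cr^{-m}K^{-k-1}/2$.

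Let $h_b^2=\sum_{i,j}(\sqrt{P_b(i,j)}-\sqrt{Q_b(i,j)})^2$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives
$$\|P_b-Q_b\|_2\le Cr^{-m/2}K^{-1}h_b+h_b^2.$$
For the same boxes, it follows that
$$h_b^2\ge cr^{-m}\min\{K^{-2k},K^{-k-1}\}=cr^{-m}K^{-2k}.$$
Summing over them and applying Lemma 2 gives $\mathcal R(u)\ge cu^{-2k(1+\eta)}$. Take $\eta<\epsilon/(2k)$. ∎

## 9 Proofs in Sections 5 and 6

### 9.1 Proof of Theorem 4

Use the states $0,\dots,K$, starting at $0$. The only nonzero rates are $q_t(z,\min\{z+1,K\})=e^{\gamma t-\alpha z}$. The cost is $e^{\gamma T}\sum_{z<K}e^{-\alpha z}<u_0$.

The intensity $\lambda$ of this model equals $\lambda^*$ while $N(t-)\le K$. Afterwards, $\lambda^*\le\lambda\le e^{\gamma T-\alpha K}$, so the integrand in (1) is at most $e^{\gamma T-\alpha K}$. ∎

### 9.2 Proof of Theorem 5

We first bound the total number $N_{\rm tok}$ of tokens in any representation (8) with $\sup_s\sum_ea_e(s)\le A$. At most $N$ tokens fire. Given $S$, the numbers of tokens that never fire are independent Poisson variables with means $a_e(t_j)\bar\Phi_e(T)$. Hence
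$$\mathbb Ee^{cN_{\rm tok}}\le\mathbb E^*\exp\{N(c+A(e^c-1))\}.$$
By Lemma 5(a),
$$\mathbb P(N_{\rm tok}>K)\le Ce^{-cK},\tag{13}$$
with constants depending only on $A$, $B_0$, $\|\mu\|_\infty$ and $T$.

In the vanilla case, take one type with $a(s)=(\alpha/\beta)e^{\beta s}$ and $\phi(t)=\beta e^{-\beta t}$. Every token then fires at rate $\beta$. Delete all transitions to states with more than $K$ waiting tokens. The resulting model has cost at most $(K+1)(B_0+\beta K)$.

It can be coupled to agree with the full chain until the first deleted transition. By (13), its squared Hellinger distance from $P^*$ is at most $Ce^{-cK}$. Apply Lemma 6. ∎

### 9.3 Proof of Theorem 6

Fix a small $\eta>0$. We will choose a large base level $\ell_0$, depending only on $\eta$ and the class. In Steps 1–3, the constants $c,C$ do not depend on $\eta$ or $\ell_0$.

**Step 1. Decompose the kernel into nonnegative terms.** Extend $\mu$ to $[-T,T]$ by continuing $\log\mu$ with its Taylor polynomial of degree $k$ at zero. The extension has bounded $C^k$ norm and a positive lower bound, uniformly over (A2).

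On each dyadic interval $I\subset[0,T]$ of length $2^{-\ell}T$, let $\mu_\ell(s,\cdot)$ be the Taylor polynomial of degree $k-1$ of $\mu(\cdot-s)$ at the left endpoint. Then $|\mu_\ell(s,t)-\mu(t-s)|\le C2^{-k\ell}$.

Let $B_{I,0},\dots,B_{I,k-1}$ be the Bernstein basis on $I$, extended by zero. These functions are nonnegative and sum to $\mathbf 1_I$. By equivalence of norms, the coefficients of a polynomial in this basis are at most $C$ times its supremum norm on $I$. Hence, for a suitable $C_2$, the function
$$\nu_\ell=\mu_\ell-\mu_{\ell-1}+C_22^{-k\ell},\qquad\ell>\ell_0,$$
has all its coefficients in $[0,2C_22^{-k\ell}]$. Put
$$\nu_{\ell_0}=\mu_{\ell_0}-\sum_{\ell>\ell_0}C_22^{-k\ell}.$$
On each interval of level $\ell_0$, this function is within $C2^{-\ell_0}$ of a constant that is bounded away from zero. Its coefficients therefore lie in $[0,C]$ for large $\ell_0$. Moreover, $\sum_{\ell\ge\ell_0}\nu_\ell(s,t)=\mu(t-s)$.

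We obtain (8) with types $e=(\ell,I,i)$ and $\phi_e=2^\ell B_{I,i}/(2T)$. There are $k2^\ell$ types at level $\ell$. Since $\bar\Phi_e\ge1/2$, a token of level $\ell$ fires at rate at most $2^\ell/T$.

Call a type *fine* if $\ell>\ell_0$. Its *weight* $|e|$ is $\ell$ if it is fine, and zero otherwise. For large $\ell_0$,
$$\sum_ea_e(s)\le C,\qquad a_e(s)\le C2^{-(k+1)\ell}\le2^{-|e|}\quad\text{for fine }e.\tag{14}$$

**Step 2. Condition on a precision budget.** Let $\Sigma$ be the total weight of all emitted tokens. Mark each event as an immigrant or by the type of the token that caused it. The intensities of these marks depend on the earlier times, but not on the earlier marks. Given $S$, the marks are therefore independent.

The probability that event $j\ge2$ has fine level $\ell$ is
$$\frac{\sum_{i<j}\nu_\ell(t_i,t_j)}{\lambda^*(t_j)}\le\frac{2C_2}{c_0}2^{-k\ell}.$$
Independently of the marks and across levels, the number of level-$\ell$ tokens that never fire is Poisson with mean at most $CN2^{-k\ell}$. For large $\ell_0$ it follows that
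$$\mathbb E\big[2^{(k-\eta)\Sigma}\mid S\big]\le\exp\Big(CN\sum_{\ell>\ell_0}2^{-\eta\ell}\Big)\le e^{\eta N}.$$
Thus $\delta(S):=\mathbb P(\Sigma>J\mid S)\le2^{-(k-\eta)J}e^{\eta N}$.

Let $P_J$ be the law of $S$ given $\Sigma\le J$. Its density with respect to $P^*$ is $(1-\delta(S))/(1-\mathbb E^*\delta)$. By Lemma 5(a), for small $\eta$ and large $J$ we have $\mathbb E^*\delta\le1/2$ and
$$H^2(P^*,P_J)\le\chi^2(P_J\|P^*)\le4\,\mathbb E^*\delta^2\le C2^{-2(k-\eta)J}.\tag{15}$$

**Step 3. Realize the conditioned law.** Use the states $z=(Y,v)$, where $Y$ is the multiset of waiting tokens and $v$ is the weight emitted so far. Write $|Y|\le v$ for the weight of $Y$, and $\#Y$ for its size. Let $q^0$ be the rates of the unconditioned chain, and let $h_t(z)$ be the probability of $\{\Sigma\le J\}$ from state $z$ at time $t$.

The waiting tokens and the future immigration generate $\#Y+1$ independent families. Each family has at most $C$ events in expectation, since $\mu\le C_0$. Each event emits at most $C2^{-k\ell_0}$ fine tokens in expectation. For large $\ell_0$, each family therefore emits no fine token with probability at least $e^{-\eta}$. Hence
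$$h_t(Y,v)\ge e^{-\eta(\#Y+1)}\qquad(v\le J).\tag{16}$$

The conditioned chain lives on $\{v\le J\}$ and has the Doob-transformed rates
$$q_t(z,z')=q^0_t(z,z')\,h_t(z')/h_t(z).$$
Indeed, the backward equation gives $q_t(z)=q_t^0(z)-\partial_t\log h_t(z)$. The factors $h$ in the path density then telescope to $1/h_0(z_0)$.

Delete the transitions to states with $\#Y>n_0:=\lceil C_3J\rceil$, and call the resulting finite model $q$. By (13) and (14), we can choose $C_3$ independently of $\eta$ so that, for large $J$,
$$\mathrm{TV}(P_J,P_q)\le2\,\mathbb P(N_{\rm tok}>n_0)\le2^{-2kJ}.$$
With (15), this gives $H^2(P^*,P_q)\le C2^{-2(k-\eta)J}$.

**Step 4. Bound the cost.** Constants may now depend on $\eta$. Consider a transition from $(Y,v)$ to $(Y',v')$. It has at most $n_0+1$ possible causes, namely immigration and the waiting tokens. Give immigration weight zero. Then a cause $e$ occurs at rate at most $C2^{|e|}$.

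Let $Y''$ be what remains of $Y$ after the cause is removed, so that $|Y''|+|e|\le J$. The new tokens must be exactly $Y'-Y''$. By (14), this has probability at most $2^{-(|Y'|-|Y''|)}$. Each cause therefore contributes at most $C2^{J-|Y'|}$ to $q^0$. By (16),
$$\sup_{t,z}q_t\big(z,(Y',v')\big)\le C(n_0+1)e^{\eta n_0}\,2^{J-|Y'|}.$$

There are at most $J+1$ values of $v'$, and at most $(n_0+1)^{k2^{\ell_0}}$ multisets of base-level tokens. The multisets of fine tokens satisfy
$$\sum_{|Y|\le J}2^{-|Y|}\le2^{\eta J}\prod_{\ell>\ell_0}\big(1-2^{-(1+\eta)\ell}\big)^{-k2^\ell}\le C2^{\eta J}.$$
Both the cost and the number of states are thus at most $C2^{(1+C_4\eta)J}$, where $C_4=2C_3+2$ does not depend on $\eta$.

Take the largest $J$ for which this bound is below $u-1$. Lemma 6 gives a model of cost less than $u$ whose divergence is at most
$$Cu^{-2(k-\eta)/(1+C_4\eta)}\log^2u.$$
A sufficiently small $\eta$ proves the theorem. ∎

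### 9.4 Proof of Theorem 7

Let $n_0=\lceil C\log K\rceil$ and $\bar z=n_0\lceil e^{\beta T}\rceil$. The states are the multiples of $1/K$ in $[0,\bar z]$, and the initial state is zero. In state $z$, events occur at rate $\Psi(\lambda_0(t)+\alpha e^{-\beta t}z)$. An event at time $t$ leads to the state $\min\{z+\lfloor Ke^{\beta t}\rfloor/K,\bar z\}$. The cost is at most $\tilde B_0(K\bar z+1)$.

The resulting intensity satisfies $|\lambda-\lambda^*|\le L_\Psi\alpha N/K$ on $\{N\le n_0\}$, and $|\lambda-\lambda^*|\le\tilde B_0$ always. The integrand in (1) is at most $(\lambda-\lambda^*)^2/\tilde B_1$. By Lemma 5(a), the divergence is at most $C(K^{-2}+e^{-cn_0})\le C'K^{-2}$. ∎

### 9.5 Proof of Theorem 8

(i) Under $dt\otimes P^*$, let $\bar\lambda$ be the conditional expectation of $\lambda^*$ given $t$ and the last event time. For $\lambda\in\mathcal F_u$, (1) gives
$$\mathrm{ER}(\lambda)=\int\lambda^*\log\frac{\lambda^*}{\bar\lambda}+\int\Big(\bar\lambda\log\frac{\bar\lambda}\lambda-\bar\lambda+\lambda\Big)\ge\int\lambda^*\log\frac{\lambda^*}{\bar\lambda}.$$
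The last quantity vanishes only if $\lambda^*=\bar\lambda$ almost everywhere. For $x'<x<t$, the histories $(x)$ and $(x',x)$ both have positive density and share their last event. They give different values of $\lambda^*(t)$, so the quantity is positive.

(ii) Let $Q$ be the law of the network. Generate it from an independent Poisson process of rate $l_f$, together with events of intensity $\lambda-l_f$. With probability $\varrho=1-e^{-l_fT/3}$, the Poisson process has a point in $(T/3,2T/3]$. The first such point is independent of the history up to $T/3$, and the evolution after it depends only on its location. Hence there is a probability measure $\nu$ with
$$Q(A\cap D)\ge\varrho\,Q(A)\,\nu(D)$$
for all events $A$ of the first third of $[0,T]$ and $D$ of the last third.

Let $A_0$ and $A_1$ require exactly $0$ and exactly $r$ events in the first third. Let $D_1$ require at most $c_0rT/6$ events in the last third, and let $D_0$ be its complement.

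We have $P^*(A_0)\ge e^{-B_0T}$. As in (10), the density on $A_1$ is at least $c^rr!\,e^{-Cr}$. Its volume is $(T/3)^r/r!$, so $P^*(A_1)\ge e^{-C'r}$.

Lemma 5(a) gives $P^*(D_0\mid A_0)\le Ce^{-cr}$. On $A_1$ the later intensity is at least $c_0r$, so a Poisson tail bound gives $P^*(D_1\mid A_1)\le e^{-cr}$. Choose $r=\lceil C\log(1/l_f)\rceil$ so that both conditional probabilities are at most $\varrho/4$.

Pick $i$ with $\nu(D_i)\ge1/2$, and put $\delta=\mathrm{TV}([P^*]_3,[Q]_3)$. Then
$$\frac\varrho4P^*(A_i)+\delta\ge Q(A_i\cap D_i)\ge\frac\varrho2\big(P^*(A_i)-\delta\big).$$
Thus $\delta\ge\varrho P^*(A_i)/6\ge l_f^{\,C}$, and Pinsker's inequality completes the proof. ∎

### 9.6 Proof of Theorem 9

The lower bounds follow from Lemma 1 and Theorems 4–7.

For the upper bound, let $\hat P$ be the empirical version of the table in (11). Under any law, its mean squared Frobenius error is at most $1/n$. Reject when $\|\hat P-P\|_2<\Delta/2$. By (11) and Markov's inequality, both error probabilities are at most $4/(n\Delta^2)$. Hence $n^*(u)\le\lceil12/\Delta^2\rceil\le e^{C\sqrt u}$. ∎

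## 10 Supporting Lemmas

**Lemma 5** (Known facts).

*(a) If $\lambda^*(t)\le B(1+N(t-))$, then $\mathbb E^*e^{cN}\le C$, with constants depending only on $B$ and $T$.*

*(b) For bounded intensities, $\mathrm{TV}(P_\lambda,P_{\tilde\lambda})\le\mathbb E_\lambda\int_0^T|\lambda-\tilde\lambda|\,dt$.*

*(c) (Hornik, 1991) Tanh networks with one hidden layer are dense in $L^1(\nu)$ for every finite Borel measure $\nu$ on $\mathbb R^d$.*

*(d) (McCarthy, 1967) If $p,q>0$ and $1/r=1/p+1/q$, then $\|XY\|_r\le\|X\|_p\|Y\|_q$. In particular, $\|X_0\cdots X_m\|_{2/(m+1)}\le\prod_i\|X_i\|_2$.*

Parts (a) and (b) follow by thinning a common Poisson measure, as in Brémaud and Massoulié (1996). In (a), $N$ is dominated by the count of a linear birth process, which is geometric. In (b), the two processes agree until a point falls between their intensities.

**Lemma 6.** *Suppose that $\lambda^*(t)\le B(1+N(t-))$. Let $q$ have $K$ states and satisfy $H^2(P^*,P_q)\le\delta$, where $\delta>0$ is sufficiently small in terms of $B$ and $T$. Adding $\delta/K$ to every rate gives a model $q'$ with*
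$$\mathrm{cost}(q')=\mathrm{cost}(q)+\delta,\qquad\mathrm{KL}(P^*\|P_{q'})\le C\delta\log^2(K/\delta).$$

*Proof.* The added transitions have total rate $\delta$. Hence $\mathrm{TV}(P_q,P_{q'})\le\delta T$ and $H^2(P^*,P_{q'})\le C\delta$.

Since $P^*(N=0)\ge e^{-BT}$, we have $P_q(N=0)\ge c$ for small $\delta$. Keeping only the path that stays at $z_0$ in (5) gives $p_{q'}(S)\ge c(\delta/K)^N$. Also $p^*(S)\le(B(1+N))^N$. Therefore
$$\log_+(p^*/p_{q'})\le V(N):=C(N+1)\log\big(K(N+2)/\delta\big).$$

We use the inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$. To check it, put $x=y^2$ and subtract the left side from the right. The difference vanishes at $y=1$. For $y\le1$, its derivative is $4(y-1-y\log y)\le0$. For $y\ge1$, its derivative is $6y-8+2/y-4\log y\ge2(y-2+1/y)\ge0$.

Apply this inequality with $x=p^*/p_{q'}$ and integrate against $p_{q'}$. Where $p^*>p_{q'}$, we have $(\sqrt{p^*}-\sqrt{p_{q'}})^2\le p^*$. Hence, for every $n_1$,
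$$\mathrm{KL}(P^*\|P_{q'})\le\big(2+V(n_1)\big)H^2(P^*,P_{q'})+\mathbb E^*\big[V(N)\mathbf 1_{\{N>n_1\}}\big].$$
Take $n_1=\lceil C\log(1/\delta)\rceil$ and use Lemma 5(a). ∎
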